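# Input Power as a Substitute for Disturbance Feedback in Online Control of Unknown Time-Varying Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much actuation is needed to replace a disturbance sensor in the online control of an unknown time-varying linear system, and we answer the question for linear costs. Suppose the impulse response decays like $\rho^k$ and the system changes $\Gamma_T$ times. The controller sees only outputs and past costs, but may use $W\ge2$ times the input power available to the comparator. Under a mild limit on input amplitude, the minimax regret against disturbance response policies of path length $P_T$ is
$$\widetilde\Theta\Big(\sqrt{T(1+P_T)}+\rho^{W}\,\Gamma_T\Big).$$
Thus power logarithmic in $T$ gives square-root regret even if the system changes at every step. For systems with memory $d$ the transition is exact: under arbitrary variation, static regret is $\widetilde{\mathcal O}(\sqrt T)$ above power $d+1$ and linear below it. The same threshold holds for amplitude. For convex costs of small curvature $\lambda$, the unavoidable regret per step is of order $\lambda\log(1/\lambda)$. The controller needs no change detection and no knowledge of $\Gamma_T$ or $P_T$.

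## I. Introduction

Online control compares a controller with the best policy in hindsight when the costs and disturbances are arbitrary. The usual comparators are Disturbance Action Control (DAC) policies, which filter past disturbances [1], [2], and Disturbance Response Control (DRC) policies, which filter the output that zero input would have produced [3]. A controller that knows the system can compute this zero-input output by subtracting the effect of its own inputs. Sharp guarantees are then available for very general comparators [4], and time variation can be handled [5].

The subtraction is no longer available when the system is both unknown and time-varying. Minasyan et al. [6] prove that regret against DAC and DRC policies can then be $\Omega(\sigma T)$ for convex costs, where $\sigma$ measures the variability of the system. They also give an algorithm with regret $\widetilde{\mathcal O}(\sigma T+T^{2/3})$. Muthirayan, Du, Shen and Khargonekar [7] equip the controller with a sensor that reveals the disturbances. For linear costs, and for convex costs with matched disturbances, they obtain dynamic regret $\widetilde{\mathcal O}(\sqrt{T(1+P_T)}+\Gamma_T^{1/5}T^{4/5})$, and they leave the removal of the sensor open. Logarithmic regret per change was recently obtained for minimum-variance regulation, under independent noise and well-separated changes [8]. None of these upper bounds is sublinear when the system changes substantially at every step.

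The sensor in [7] lets the controller distinguish the disturbance from the echo of its own inputs. A controller could instead stay silent until the echo has faded, and then act more strongly to make up for the silence. This suggests a question: *can input power replace disturbance feedback, and what is the best possible rate of exchange?*

**Contribution**: We study the linear-cost setting of [7] without the sensor. Inputs are measured in units of the largest input available to a comparator.

1. With power $W$, a system change costs $\rho^W$, up to logarithmic factors. We prove matching upper and lower bounds (Corollary 2).
2. For arbitrarily varying systems with memory $d$, the threshold for sublinear regret is exactly $d+1$, both for power and for amplitude (Corollary 3).
3. For convex costs of curvature $\lambda$, the minimax regret per step under arbitrary variation is $\Theta(\lambda\log(1/\lambda))$. We find the leading constant when the curvature comes from a quadratic input penalty (Corollary 4). This shows how the impossibility result of [6] disappears as costs become linear.
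4. When the state is measured, we obtain regret $\widetilde{\mathcal O}(\sqrt{T(1+P_T+\Gamma_T)})$ against the DAC policies of [7] (Corollary 1). In this case we improve their rate while also dropping their sensor.

To our knowledge, this exchange between actuation and disturbance sensing has not been studied before.

Several ingredients are borrowed. Switching feedback off periodically is the act-and-wait idea for delay systems [9]. Dividing by the probability of acting is inverse probability weighting [10], and a related use of random play and rescaling appears in unconstrained linear bandits [11]. Estimation from random sign inputs follows [2], [6]. We use the learner of [12], with the interleaving of [13] to handle delay. The lower bounds rest on an integration by parts in the spirit of [14]. The main new steps are a set of moment identities that every nearly unbiased controller must satisfy, and an echo canceller that stays nearly unbiased in closed loop.

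*Notation*: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf e_i$ is a standard basis vector. We assume $T\ge3$ and treat $\rho$ as a constant. The notation $\widetilde{\mathcal O}$ hides factors polynomial in $\log(T/\delta)$ and in the parameters $m,p,\kappa,H,N,1/\varepsilon$ defined below.

## II. Problem Formulation

The system is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+e_t,\qquad x_1=0, \tag{1}$$
with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Let $s_t$ be the output under zero input. Then
$$y_t=s_t+\sum_{k=1}^{t-1}G_t^{[k]}u_{t-k},\qquad G_t^{[k]}=C_tA_{t-1}\cdots A_{t-k+1}B_{t-k}. \tag{2}$$
We call the sum in (2) the *echo*. The number of $t<T$ with $(A_{t+1},B_{t+1},C_{t+1})\neq(A_t,B_t,C_t)$ is $\Gamma_T$. The system has *memory* $d$ if $G_t^{[k]}=0$ for all $k>d$.

At time $t$ the controller observes $y_t$, chooses $u_t$, pays $c_t(y_t,u_t)$, and then learns the function $c_t$. It may randomize. It never observes the disturbances or the system matrices. An *environment* is a sequence of matrices, disturbances, noises and costs, fixed before the controller draws its randomness.

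**Assumption 1 (System).** $\|s_t\|\le1$ and $\|G_t^{[k]}\|\le\kappa\rho^{k-1}$, for known $\kappa>0$ and $\rho\in(0,1)$. We write $Q=1+\kappa/(1-\rho)$.

**Assumption 2 (Cost Functions).** $c_t(y,u)=\langle a_t,y\rangle+\langle b_t,u\rangle$, with $\|a_t\|,\|b_t\|\le1$.

We set $s_t,y_t,G_t^{[k]},a_t,b_t$ to zero for $t\notin[1,T]$, and $u_t=0$ for $t\le0$. We write $\mathbf s_t$ for the stacked vector $(s_t,\dots,s_{t-H+1})$, and define $\mathbf y_t$ likewise.

**Definition 1 (Disturbance Response Policy Class).** Let
$$\mathcal M=\Big\{M=[M^{[0]},\dots,M^{[H-1]}]:\ \sum_i\|M^{[i]}\|\le1\Big\}.$$
A comparator is a sequence $M^\star_{1:T}$ in $\mathcal M$. It applies $u_t^\star=M_t^\star\mathbf s_t$ and produces outputs $y_t^\star$. Its path length and the regret against it are
$$P_T=\sum_{t<T}\|M^\star_{t+1}-M^\star_t\|_F,\qquad R_T=\sum_{t=1}^T\big(c_t(y_t,u_t)-c_t(y^\star_t,u^\star_t)\big).$$

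**Definition 2 (Peak and Power).** A controller has *peak* $U$ if $\|u_t\|\le U$ always. It has *power* $W$ if $\frac1T\sum_t\mathbb E\|u_t\|^2\le W$ in every environment.

**Remark 1 (Assumptions).** Every comparator has peak and power one. Other bounds on $s_t$, $\mathcal M$ and the costs reduce to ours by rescaling. Without a sensor, DAC policies cannot be the benchmark in general. Indeed, if $C_t=0$, the $w_t$ are random signs and $b_t=-w_{t-1}$, every controller has linear regret against $u_t=w_{t-1}$. We return to DAC policies in Corollary 1.

## III. Online Learning Control Algorithm

Suppose we want to imitate the policy $u_t=s_t$. Choose a random residue class modulo $N$, apply $u_t=Ny_t$ on that class, and apply zero elsewhere. At an active time, the echo contains only lags of at least $N$. So $\mathbb Eu_t$ is close to $s_t$, and with linear costs the mean input determines the mean cost. The peak and the power are both about $N$.

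The full controller must also learn the policy, handle policy memory $H$ without more power, and refresh its randomness often enough for the regret to concentrate.

**Definition 3 (Parameters).** Given an integer $N\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, set
$$h=\max\Big\{H,\,N,\,\Big\lceil\tfrac{\log T}{\log(1/\rho)}\Big\rceil\Big\},\quad L=\Big\lceil\tfrac{9(4h+1)}{\varepsilon}\Big\rceil,\quad r=1+\tfrac\varepsilon8,\quad U_0=Nr^2,$$
$$\eta=\tfrac{\varepsilon}{16U_0},\quad K=\Big\lceil 2h^2m^3pQ^2\eta^{-2}\log\tfrac{8hmpT}{\delta}\Big\rceil,\quad D=6LK+5.$$

**Probes and Frames**: Divide time into cells $I_j=\{(j-1)L+1,\dots,jL\}$, $j\ge1$. Draw in advance independent seeds $\zeta_j=(\tau_j,\xi_j,\varphi_j,\upsilon_j)$. The four components are independent and uniform on $I_j$, $\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$, $\{0,\dots,N-1\}$ and $[0,1]$, respectively.

At time $\tau_j$ the controller applies the *probe* $\xi_j$. Control takes place in the *frames*
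$$F_j=\{t:\ \tau_j+2h<t<\tau_{j+1}-2h\}\subset I_j\cup I_{j+1}.$$
Define the known numbers
$$\pi_t=\Pr(|t-\tau_l|>2h\text{ for all }l),\qquad \omega_{j,t}=\Pr(t\in F_j)/\pi_t.$$
A union bound gives $\pi_t\ge1-(4h+1)/L\ge1/r$. Also $\sum_j\omega_{j,t}\le1$, with equality for $t>L$.

**Online Optimization**: From the outputs around probe $l$, compute
$$X_l^{[k]}=m\,y_{\tau_l+k}\,\xi_l^\top\quad(1\le k\le h),\qquad Z_l=\Big(b_{\tau_l}+\sum_{k=1}^h(X_l^{[k]})^\top a_{\tau_l+k}\Big)\mathbf y_{\tau_l}^\top. \tag{3}$$
The estimated loss of frame $j$ is $M\mapsto\langle\widehat\ell_j,M\rangle$, where
$$\widehat\ell_j=L\big(\omega_{j,\tau_j}Z_j+\omega_{j,\tau_{j+1}}Z_{j+1}\big). \tag{4}$$
We run $D$ copies of the Ader algorithm [12] on $\mathcal M$, each started at $0$. Copy $j\bmod D$ supplies the parameter $M_j$ for frame $j$ and later receives $\widehat\ell_j$. In particular, $M_j=0$ for $j\le D$.

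**Online Control Policy**: Each frame implements one random tap of $M_j$. Use $\upsilon_j$ to draw $i_j\in\{0,\dots,H-1\}$ from the distribution
$$\nu_j(i)=\|M_j^{[i]}\|+\frac1H\Big(1-\sum_{l}\|M_j^{[l]}\|\Big).$$
Put $\Lambda_j=M_j^{[i_j]}/\nu_j(i_j)$, so that $\|\Lambda_j\|\le1$. The active times of the frame come in bursts of length $i_j+1$:
$$\mathcal A_j=\Big\{t\in F_j:\ t\le T,\ \Big\lfloor \frac{t}{i_j+1}\Big\rfloor\equiv\varphi_j \pmod N\Big\}.$$
For $t\in\mathcal A_j$, the input is
$$u_t=\frac N{\pi_t}\,\Lambda_j\,\mathrm{Proj}_r(\widehat s_t),\qquad \widehat s_t=y_{t-i_j}, \tag{5}$$
where $\mathrm{Proj}_r$ is the projection onto the ball of radius $r$. Matching the burst length to the tap is what makes the power independent of $H$.

**Algorithm 1: Randomized Act-and-Wait.** For $t=1,\dots,T$:

1. Observe $y_t$.
2. If $t=\tau_j$ for some $j$, apply $\xi_j$, obtain $M_j$ and draw $i_j$.
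3. If $t\in\mathcal A_j$ for some $j$, apply (5).
4. If neither case holds, apply zero.
5. Observe $c_t$. Pass each $\widehat\ell_j$ whose data are now complete to its copy of Ader.

**Main Result**: The first guarantee places no restriction on how the system varies.

**Theorem 1 (Arbitrary Variation).** *Algorithm 1 has peak and power at most $(1+\varepsilon)N$. For every environment and comparator, with probability at least $1-\delta$,*
$$R_T\le\widetilde{\mathcal O}\big(\sqrt{T(1+P_T)}\big)+4QN^2\psi_NT,$$
*where $\psi_N=\max_t\sum_{k=N}^{t-1}\|G_t^{[k]}\|\le Q\rho^{N-1}$.*

The proof is in Appendix A.

### A. Echo Cancellation

When the system changes rarely, the remaining echo can be estimated and subtracted. The estimate needs only modest accuracy, but its error must be uncorrelated with the inputs that it multiplies. Reusing an estimate would create such a correlation through the feedback loop. We therefore give each time step of a frame its own set of probes.

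For $j>D$ and $t=(j-1)L+l$ with $1\le l\le2L$, let
$$\widehat G_{j,t}^{[k]}=\frac1K\sum_{\iota=0}^{K-1}X^{[k]}_{\,j-3(l+2L\iota)}. \tag{6}$$

**Algorithm 2: Randomized Act-and-Wait with Echo Cancellation.** Run Algorithm 1, but in frames $j>D$ replace $\widehat s_t$ in (5) by
$$\widehat s_t=y_{t-i_j}-\sum_{k=N}^h\widehat G^{[k]}_{j,t}\,u_{t-i_j-k}. \tag{7}$$

**Theorem 2 (Limited Variation).** *Algorithm 2 has peak and power at most $(1+\varepsilon)N$. For every environment and comparator, with probability at least $1-\delta$,*
$$R_T\le\widetilde{\mathcal O}\big(\sqrt{T(1+P_T)}+V_N\big),\qquad V_N=\sum_{k\ge N}\ \sum_{t=k+1}^{T-1}\|G^{[k]}_{t+1}-G^{[k]}_t\|.$$
*Moreover, $V_N=\mathcal O(\kappa N\rho^N\Gamma_T)$.*

The proof is in Appendix B. Because the bound is in terms of $V_N$, it also covers gradual drift.

**Corollary 1 (DAC Policies).** *Suppose $C_t=I$, $e_t=0$, and $\|A_t\|$ is bounded by a known constant. Consider DAC policies $u_t^\star=\sum_{k=1}^HM_t^{[k]}w_{t-k}$ with gains bounded by a known constant and path length $P_T$. Against each such policy, a rescaled Algorithm 2 with $N=\varepsilon=1$ has regret $\widetilde{\mathcal O}(\sqrt{T(1+P_T+\Gamma_T)})$ with probability at least $1-\delta$.*

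All corollaries are proved in Appendix D.

## IV. Lower Bounds and Minimax Regret

One might hope that dithering, nonlinear feedback or a better modulation would use power more efficiently than waiting does. The next theorem rules this out.

**Theorem 3 (Lower Bounds).** *Let $n\ge2$ be an integer, $U\ge1$ and $0\le\Gamma,P\le T$. Fix any controller with peak $U$.*

*(i) Suppose it has power $W<n$. Put*
$$\alpha=\frac{n-W}{2n},\qquad g=\min\Big\{\kappa\rho^{n-2},\ \frac{\alpha^2}{32Un}\Big\}.$$
*Then some environment with $\Gamma_T\le\Gamma$ gives $\mathbb ER_T\ge\frac{g\alpha}{10}\big(\frac{\alpha\Gamma}{n}-1\big)$.*

*(ii) Suppose $U<n$. Then some environment with $\Gamma_T\le\Gamma$ gives $\mathbb ER_T\ge c\,\big(\frac{\Gamma}{4n}-1\big)$, where $c>0$ depends only on $n,U,\kappa,\rho$.*

*(iii) Some time-invariant system, cost sequence and comparator with $P_T\le P$ give $\mathbb ER_T=\Omega(\sqrt{T(1+P)})$.*

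*In (i) and (ii), the system has two states, memory $n-1$, no measurement noise, and $\|A_t\|\le\rho$. The comparator is one fixed policy, known to the controller, that is both a DRC and a DAC policy.*

The proof is in Appendix C. The idea is as follows. Low regret against $u_t^\star=s_t$ forces $\mathbb Eu_t\approx s_t$ for every admissible echo. Differentiating with respect to the echo gains shows that, for suitable random $s_t$, the variables $z_t=\operatorname{sgn}(s_t)u_t$ in a window of length $n$ satisfy
$$\mathbb Ez_t\approx1,\qquad \mathbb E\prod_{t\in S}z_t\approx0\quad(|S|\ge2).$$
Expanding $\mathbb E(\sum_t z_t)^2$ then forces power $n$. Expanding the nonnegative product $\prod_t(1-z_t/U)$ forces peak $n$.

**Corollary 2 (Minimax Regret).** *Fix $m,p,H,\kappa,\rho$. Let $W\ge2$, $W\le U\le W\rho^{-W}$ and $0\le\Gamma,P\le T$. Among controllers with power $W$ and peak $U$, the minimax expected regret subject to $\Gamma_T\le\Gamma$ and $P_T\le P$ is*
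$$\widetilde\Theta\big(\sqrt{T(1+P)}+\rho^W\Gamma\big).$$
*The hidden factors are polylogarithmic in $T$, uniformly in $W,U,\Gamma,P$.*

**Corollary 3 (Exact Threshold).** *Consider arbitrarily varying systems with memory $d\ge1$, and fix $W\ge1$.*

- *If $W>d+1$, a controller with peak and power $W$ has expected regret $\widetilde{\mathcal O}(\sqrt{T(1+P_T)})$.*
- *If $W<d+1$, every controller with peak $W$ has worst-case expected regret $\Omega(T)$ against a fixed policy. So does every controller with power $W$ and any peak independent of $T$.*

**Corollary 4 (Convex Costs).** *Replace Assumption 2 by the following: $c_t$ is convex, its gradient is $\lambda$-Lipschitz, and $\|\nabla_yc_t(0,0)\|,\|\nabla_uc_t(0,0)\|\le1$. Fix $a\in(0,1)$. Let $\mathcal R_T$ be the minimax expected regret against fixed policies, for arbitrarily varying systems and controllers with peak $\lambda^{-a}$.*

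*As $\lambda\to0$, both $\liminf_T\mathcal R_T/T$ and $\limsup_T\mathcal R_T/T$ are $\Theta(\lambda\log(1/\lambda))$. If each cost is a linear cost plus $\frac\lambda2\|u\|^2$, both equal*
$$(1+o(1))\,\frac{\lambda\log(1/\lambda)}{2\log(1/\rho)}.$$

**Remark 2 (Value of the Sensor).** If $s_t$ were measured, we could take $N=1$ and $\widehat s_t=s_{t-i_j}$. The proof of Theorem 1 would then give its first term alone, at power $1+\varepsilon$. So $\rho^W\Gamma_T$ is the price of the missing sensor. Under arbitrary variation, the power needed for $\widetilde{\mathcal O}(\sqrt T)$ static regret is $(\frac12+o(1))\log T/\log(1/\rho)$.

**Remark 3 (Limitations).** The upper bounds require the environment to be fixed in advance. Their logarithmic factors are large and have not been optimized. The power lower bound uses a peak limit, although that limit may be exponential in $W$. For systems with infinite memory, we do not determine the cost of a change under a peak constraint alone.

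## V. Conclusion

For linear costs, input power can replace disturbance feedback. Each additional unit of power reduces the cost of a system change by one factor of the decay rate, and no controller improves on this exponent. For finite memory, the cost of variation vanishes at an exact threshold. The rate under a peak constraint alone, and the effect of removing the peak limit entirely, remain open.

## Appendix A: Proof of Theorem 1

Lemmas 1–4 hold for both algorithms. Let $J=\lceil T/L\rceil$ and
$$\mathcal H_j=\sigma(\zeta_l:\ l\le j-D+3).$$
All inputs and outputs up to time $lL$ are determined by $\zeta_1,\dots,\zeta_{l+1}$. Since $\widehat\ell_j$ is complete by time $(j+2)L$, it is $\mathcal H_{j+D}$-measurable. Hence $M_j$ is $\mathcal H_j$-measurable.

We use the following form of concentration three times. Suppose $\Upsilon_j$ is $\mathcal H_{j+D}$-measurable, $\mathbb E[\Upsilon_j\mid\mathcal H_j]=0$, and $|\Upsilon_j|=\widetilde{\mathcal O}(1)$. Apply Azuma's inequality to each residue class modulo $D$ and take a union bound. With probability at least $1-\delta/6$,
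$$\sum_{j\le J}\Upsilon_j\le\widetilde{\mathcal O}(\sqrt T). \tag{8}$$

**Lemma 1 (Schedule).** *Let $t\in\mathcal A_j$ and $1\le k\le h$. Then $u_{t-i_j-k}=0$ unless $k\ge N$ and $t-i_j-k\in\mathcal A_j$. Moreover, for every fixed $t\le T$,*
$$\mathbb E\Big[\mathbb 1\{t\in\mathcal A_j\}\frac N{\pi_t}\Lambda_js_{t-i_j}\ \Big|\ \mathcal H_j\Big]=\omega_{j,t}M_j\mathbf s_t. \tag{9}$$

*Proof*: Write $i=i_j$ and $t'=t-i-k$. Since $i+k<2h$, we have $\tau_j<t'<\tau_{j+1}$. Thus $u_{t'}\ne0$ requires $t'\in\mathcal A_j$. In that case $t-t'>i$, so the two times lie in different bursts, and $t-t'\ge N(i+1)-i$. Therefore $k\ge N+(N-2)i\ge N$ when $N\ge2$. For $N=1$, the inequality $k\ge N$ is automatic.

The variables $\varphi_j$, $\upsilon_j$ and $(\tau_j,\tau_{j+1})$ are independent of each other and of $\mathcal H_j$. Averaging over them in that order gives (9). $\square$

**Lemma 2 (Peak and Power).** *$\|u_t\|\le U_0\le(1+\varepsilon)N$ and $\mathbb E\|u_t\|^2\le(1+\varepsilon)N$.*

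*Proof*: Time $t$ is a probe time with probability $1/L$. It is active with probability at most $\pi_t/N$, and then $\|u_t\|\le Nr/\pi_t\le U_0$. Hence $\mathbb E\|u_t\|^2\le1/L+Nr^3$. Finally, $1/L\le\varepsilon/2$ and $r^3\le1+\varepsilon/2$. $\square$

Define
$$q_t=b_t+\sum_{k=1}^h(G^{[k]}_{t+k})^\top a_{t+k},\qquad \ell_j=\sum_t\omega_{j,t}\,q_t\mathbf s_t^\top.$$
These are deterministic, and $\|q_t\|\le Q$. Let $v_t=\sum_l\xi_l\mathbb 1\{t=\tau_l\}$ be the probe signal, and put
$$y_t^\circ=s_t+\sum_{k=1}^hG_t^{[k]}v_{t-k},\qquad\text{so that }\|y_t^\circ\|\le Q.$$
Define $X^\circ,Z^\circ,\widehat\ell^\circ,\widehat G^\circ$ by (3), (4) and (6), with $y^\circ$ in place of $y$.

**Lemma 3 (Probes).** *Each of $X_l^{[k]}$, $\widehat\ell_j$ and $\widehat G^{[k]}_{j,t}$ is within $\widetilde{\mathcal O}(1/T)$ of its $\circ$ version. The variables $X_l^\circ$ and $Z_l^\circ$ depend only on $\zeta_{l-1},\zeta_l,\zeta_{l+1}$. Furthermore,*
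$$\mathbb EX_l^{\circ[k]}=\frac1L\sum_{t\in I_l}G^{[k]}_{t+k},\qquad \mathbb E[\widehat\ell_j^\circ\mid\mathcal H_j]=\ell_j.$$

*Proof*: Within distance $2h$ of a probe, $u=v$. So for $|t-\tau_l|\le h$, only lags beyond $h$ contribute to $y_t-y_t^\circ$, and
$$\|y_t-y_t^\circ\|\le QU_0\rho^h\le QU_0/T.$$
Since $\|y_t\|\le QU_0$, the first claim follows. The second holds because $L>2h$.

Condition on all probe times and all signs except $\xi_l$. Then $\mathbf y^\circ_{\tau_l}$ is fixed, and $y^\circ_{\tau_l+k}$ equals $G^{[k]}_{\tau_l+k}\xi_l$ plus a fixed vector. Since $\mathbb E\xi_l=0$ and $\mathbb E\xi_l\xi_l^\top=I/m$, the conditional means of $X_l^{\circ[k]}$ and $Z_l^\circ$ are $G^{[k]}_{\tau_l+k}$ and $q_{\tau_l}(\mathbf y^\circ_{\tau_l})^\top$.

Averaging over the other signs turns $\mathbf y^\circ_{\tau_l}$ into $\mathbf s_{\tau_l}$. Averaging over the probe times gives the first formula and $\mathbb E\widehat\ell_j^\circ=\ell_j$. The seeds that determine $\widehat\ell^\circ_j$ are independent of $\mathcal H_j$. $\square$

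**Lemma 4 (Regret Decomposition).** *Let $Y_j=\sum_{t\in\mathcal A_j}\langle q_t,u_t\rangle$. With probability at least $1-\delta/3$,*
$$R_T\le\sum_{j\le J}\big(Y_j-\langle\ell_j,M_j\rangle\big)+\widetilde{\mathcal O}\big(\sqrt{T(1+P_T)}\big).$$

*Proof*: Substitute (2) into the regret and discard lags beyond $h$. This gives
$$R_T\le\sum_t\langle q_t,u_t-u_t^\star\rangle+Q(U_0+1).$$
With $\overline M_j=M^\star_{(j-1)L+1}$, the sum splits as
$$\begin{aligned}
&\underbrace{\sum_j\big(Y_j-\langle\ell_j,M_j\rangle\big)}_{\text{Implementation Error}}+\underbrace{\sum_j\langle q_{\tau_j},\xi_j\rangle}_{\text{Probing Cost}}\\
&+\underbrace{\sum_j\langle\ell_j,M_j-\overline M_j\rangle}_{\text{Policy Regret}}+\underbrace{\sum_j\langle\ell_j,\overline M_j\rangle-\sum_t\langle q_t,M_t^\star\mathbf s_t\rangle}_{\text{Approximation Error}}.
\end{aligned}$$
The probing cost is $\widetilde{\mathcal O}(\sqrt T)$ by (8).

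Since $\sum_j\omega_{j,t}=1$ for $t>L$, the approximation error is at most $QL+4QL\sqrt H\,P_T$. This is $\widetilde{\mathcal O}(\sqrt{T(1+P_T)})$ because $P_T\le2\sqrt m\,T$.

For the policy regret we use [12, Theorem 4]. It concerns a closed convex set that contains $0$ and has diameter at most $D_0$, and $J$ convex losses with gradient norms at most $G_0$. The deterministic Ader algorithm then has regret $\mathcal O\big(G_0\sqrt{J(D_0^2+D_0P)}\big)$ against every sequence of path length $P$.

Here we may take $D_0=2\sqrt m$ and $G_0=4Lhm\sqrt H\,Q^2U_0^2$, and we pad each copy to $J$ rounds with zero losses. Every subsequence of $(\overline M_j)$ has path length at most $P_T$. Summing over the copies gives, for every realization,
$$\sum_j\langle\widehat\ell_j,M_j-\overline M_j\rangle\le\widetilde{\mathcal O}\big(\sqrt{T(1+P_T)}\big).$$
By Lemma 3, replacing $\widehat\ell_j$ by $\widehat\ell_j^\circ$ costs $\widetilde{\mathcal O}(1)$. By Lemma 3 and (8), replacing $\widehat\ell_j^\circ$ by $\ell_j$ costs $\widetilde{\mathcal O}(\sqrt T)$. $\square$

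It remains to bound the implementation error of Algorithm 1. For $t\in\mathcal A_j$, let $\widetilde u_t=(N/\pi_t)\Lambda_js_{t-i_j}$. Lemma 1 gives $\|y_{t-i_j}-s_{t-i_j}\|\le U_0\psi_N$. The projection is nonexpansive and fixes $s_{t-i_j}$, so
$$\|u_t-\widetilde u_t\|\le U_0^2\psi_N\le4N^2\psi_N.$$
By (9), the sum $\sum_{t\in\mathcal A_j}\langle q_t,\widetilde u_t\rangle$ has mean $\langle\ell_j,M_j\rangle$ given $\mathcal H_j$. By (8), the implementation error is therefore at most $\widetilde{\mathcal O}(\sqrt T)+4QN^2\psi_NT$. Lemmas 2 and 4 complete the proof. $\blacksquare$

## Appendix B: Proof of Theorem 2

By Lemmas 2 and 4, it suffices to bound the implementation error and $V_N$. Frames $j\le D$ contribute nothing, since $M_j=0$ there.

Write $\|G\|_*=\sum_{k=N}^h\|G^{[k]}\|$. For $D<j\le J$, let
$$\Delta_j=\sum_{(j-D)L\,\le\, t\,<\,\min\{(j+1)L,\,T\}}\|G_{t+1}-G_t\|_*.$$
Each $t$ occurs in at most $D+1$ of these sums, so
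$$\sum_j\Delta_j\le(D+1)V_N. \tag{10}$$
Call frame $j$ *regular* if $\Delta_j\le\eta$. This property is deterministic. For any other frame,
$$|Y_j-\langle\ell_j,M_j\rangle|\le2LQ(U_0+1)\le2LQ(U_0+1)\Delta_j/\eta. \tag{11}$$

Fix $j>D$. The probe indices used in (6), over all $t$, are distinct and at least three apart. By Lemma 3, the corresponding $X^\circ$ are independent. They depend only on seeds with indices in $[j-6LK-1,\ j-2]$, so they are jointly independent of $(\mathcal H_j,\zeta_j,\zeta_{j+1})$.

Put $\overline G_{j,t}=\mathbb E\widehat G^\circ_{j,t}$. Every entry of $X^\circ$ lies in $[-mQ,mQ]$. Apply Hoeffding's inequality to each entry, with deviation $\eta/(h\sqrt{mp})$. By the choice of $K$,
$$\Pr\big(\|\widehat G^\circ_{j,t}-\overline G_{j,t}\|_*>\eta\big)\le\delta/(4T).$$
Let $\widetilde G_{j,t}$ equal $\overline G_{j,t}$ on this exceptional event, and $\widehat G^\circ_{j,t}$ otherwise. This modification preserves the independence just described, and
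$$\|\mathbb E\widetilde G_{j,t}-\overline G_{j,t}\|_*\le hmQ/T. \tag{12}$$
There are at most $2T$ pairs $(j,t)$ with $t\le T$. So the event $\mathcal E$ that none of them is modified has probability at least $1-\delta/2$.

In a regular frame $j$, write $i=i_j$ and $\Xi_t=G_{t-i}-\widetilde G_{j,t}$. Define ideal inputs by $\widetilde u_t=0$ for $t\notin\mathcal A_j$ and
$$\widetilde u_t=\frac N{\pi_t}\Lambda_j\Big(s_{t-i}+\sum_{k=N}^h\Xi_t^{[k]}\widetilde u_{t-i-k}\Big),\qquad t\in\mathcal A_j. \tag{13}$$
Let $\widetilde Y_j=\sum_{t\in\mathcal A_j}\langle q_t,\widetilde u_t\rangle$.

**Lemma 5.** *In a regular frame:*

*(a) $\|\widetilde u_t\|\le U_0$.*

*(b) On $\mathcal E$, $|Y_j-\widetilde Y_j|=\widetilde{\mathcal O}(1/T)$.*

*(c) $\big|\mathbb E[\widetilde Y_j\mid\mathcal H_j]-\langle\ell_j,M_j\rangle\big|\le2LQU_0^2(\Delta_j+hmQ/T)$.*

*Proof*: By Lemma 3, $\overline G^{[k]}_{j,t}$ is an average of matrices $G^{[k]}_{t'}$ with $t'$ in the window defining $\Delta_j$. Therefore
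$$\|G_{t-i}-\overline G_{j,t}\|_*\le\Delta_j,\qquad \|\Xi_t\|_*\le2\eta.$$

(a) By induction on $t$, the bracket in (13) has norm at most $1+2\eta U_0=r$. Hence $\|\widetilde u_t\|\le Nr^2=U_0$.

(b) On $\mathcal E$, equations (2) and (7) and Lemmas 1 and 3 give
$$\widehat s_t=s_{t-i}+\sum_{k=N}^h\Xi_t^{[k]}u_{t-i-k}+\widetilde{\mathcal O}(1/T).$$
Only inputs at times in $\mathcal A_j$ contribute to this sum. By the proof of (a), the projection fixes the bracket in (13). So $z=\max_{t\in\mathcal A_j}\|u_t-\widetilde u_t\|$ satisfies
$$z\le2\eta U_0z+\widetilde{\mathcal O}(1/T).$$
Since $2\eta U_0\le1/8$, we get $z=\widetilde{\mathcal O}(1/T)$.

(c) Let $\mathbb E'$ denote expectation given $(\mathcal H_j,\zeta_j,\zeta_{j+1})$. This conditioning fixes $\mathcal A_j$, $i$ and $\Lambda_j$, and leaves the $\Xi_t$ independent. The input $\widetilde u_{t-i-k}$ is a function of $(\Xi_{t'})_{t'<t}$. Hence
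$$\mathbb E'\big[\Xi_t^{[k]}\widetilde u_{t-i-k}\big]=\mathbb E'\big[\Xi_t^{[k]}\big]\,\mathbb E'\big[\widetilde u_{t-i-k}\big].$$
By (12), $\|\mathbb E'\Xi_t\|_*\le\Delta_j+hmQ/T$. With (a), this gives
$$\Big\|\mathbb E'\widetilde u_t-\frac N{\pi_t}\Lambda_js_{t-i}\Big\|\le U_0^2(\Delta_j+hmQ/T),\qquad t\in\mathcal A_j.$$
Sum over the at most $2L$ active times and apply (9). $\square$

Apply (8) to $\widetilde Y_j-\mathbb E[\widetilde Y_j\mid\mathcal H_j]$ over the regular frames. By Lemma 5, (10) and (11), the implementation error is at most $\widetilde{\mathcal O}(\sqrt T+V_N)$. Including Lemma 4, the total failure probability is at most $\delta/2+\delta/6+\delta/3=\delta$.

Finally, $G_{t+1}^{[k]}\ne G_t^{[k]}$ requires a change of the system at one of the times $t-k,\dots,t$. This happens for at most $(k+1)\Gamma_T$ values of $t$. Therefore
$$V_N\le2\kappa\Gamma_T\sum_{k\ge N}(k+1)\rho^{k-1}=\mathcal O(\kappa N\rho^N\Gamma_T).\qquad\blacksquare$$

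## Appendix C: Proof of Theorem 3

We use only the first coordinates of the input and output, so we may take $m=p=1$. In (i) and (ii), the comparator is $u_t^\star=s_t$.

**Episodes**: Starting at time 2, divide time into episodes of length $n$. Relabel the times of one episode as $1,\dots,n$, and fix $0<g\le\kappa\rho^{n-2}$.

An episode is specified by a vector $s\in[-1,1]^n$ and a set of *links* $(j,t)$, with $1\le j<t\le n$, whose intervals $[j,t-1]$ are disjoint. Its outputs are
$$y_t=s_t+gu_j\quad\text{if }(j,t)\text{ is a link},\qquad y_t=s_t\quad\text{if no link ends at }t.$$

To realize this in the form (1), take a two-dimensional state, $C_t=\mathbf e_1^\top$, $e_t=0$ and $w_{t-1}=s_t\mathbf e_1$. For a link with $t=j+1$, set $B_j=g\mathbf e_1$. For a longer link, set
$$B_j=g\rho^{\,j+1-t}\mathbf e_2,\qquad A_l=\rho\,\mathbf e_2\mathbf e_2^\top\quad(j<l<t-1),\qquad A_{t-1}=\rho\,\mathbf e_1\mathbf e_2^\top.$$
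All other $A_l$ and $B_l$ are zero. Then Assumption 1 holds, the memory is $n-1$, and each link causes at most four changes. The comparator equals the DAC policy $u_t^\star=\mathbf e_1^\top w_{t-1}$.

Fix the environment before the episode, and let the costs within the episode be zero. The controller then acts as
$$u_t=f_t(y_1,\dots,y_t;\zeta),\qquad |f_t|\le U,$$
where $\zeta$ is all of its randomness. The measurable functions $f_t$ do not depend on the specification of the episode. We call $\max_t|\mathbb Eu_t-s_t|$ the *bias* of a specification.

For $\beta\in(0,1/2)$, let $\mu$ be the uniform density on $\{y:1-2\beta\le|y|\le1\}$. Let $\mathbb E_0$ denote expectation when there are no links and the $s_t$ are independent with density $\mu$. Put $z_t=\operatorname{sgn}(s_t)u_t$.

**Lemma 6 (Moment Identities).** *Let $2\le k\le n$. Suppose every specification with at most $k-1$ links has bias at most $\vartheta$. Then $\mathbb E_0z_t\ge1-\beta-\vartheta$ for all $t$, and every set $S$ of $k$ times satisfies*
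$$\Big|\mathbb E_0\prod_{t\in S}z_t\Big|\le\Big(\frac2g\Big)^{k-1}\vartheta+\frac{gU^{k-1}}{2\beta}\sum_{t\in S}\mathbb E_0u_t^2.$$

*Proof*: The first claim follows from $\mathbb E_0|s_t|=1-\beta$.

Let $\chi(y)=\int_{|y|}^\infty\mu$. This function is supported in $[-1,1]$ and has integral at most one. Its derivative is $-\operatorname{sgn}(y)\mu(y)$, which has $L^1$ norm one and total variation $1/\beta$. Consequently, for every real $x$,
$$\begin{aligned}
\int|\chi(y-x)-\chi(y)|\,dy&\le|x|,\\
\int|\chi(y-x)-\chi(y)-x\operatorname{sgn}(y)\mu(y)|\,dy&\le\frac{x^2}{2\beta}.
\end{aligned} \tag{14}$$

Write $S=\{t_1<\dots<t_k\}$ and define
$$\Psi_0(s)=\operatorname{sgn}(s_{t_1})\prod_{t\notin\{t_2,\dots,t_k\}}\mu(s_t),\qquad \Psi(s)=\Psi_0(s)\prod_{l=2}^k\chi(s_{t_l}).$$
Then $\Psi$ is supported in $[-1,1]^n$ and $\int|\Psi|\le1$.

For $E\subseteq\{2,\dots,k\}$, use the links $(t_{l-1},t_l)$ with $l\in E$, and let
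$$\mathcal I_E=\int\Psi(s)\,\mathbb E[u_{t_k}]\,ds.$$
By hypothesis, every $\mathcal I_E$ is within $\vartheta$ of the same number $\int\Psi(s)s_{t_k}\,ds$.

For fixed $\zeta$, the map $s\mapsto y$ shifts each coordinate by a function of the earlier coordinates. It is therefore a bijection, and it preserves Lebesgue measure by Fubini's theorem. Changing variables gives
$$\mathcal I_E=\mathbb E\int f_{t_k}(y)\,\Psi_0(y)\prod_{l=2}^k\chi\big(y_{t_l}-\mathbb 1\{l\in E\}\,gf_{t_{l-1}}(y)\big)\,dy.$$
Now sum over $E$ with signs $(-1)^{k-1-|E|}$. The common number cancels, and we obtain
$$\Big|\mathbb E\int f_{t_k}\Psi_0\prod_{l=2}^k\Phi_l\,dy\Big|\le2^{k-1}\vartheta,\qquad \Phi_l=\chi(y_{t_l}-gf_{t_{l-1}})-\chi(y_{t_l}). \tag{15}$$

Let $\Phi_l'=gf_{t_{l-1}}\operatorname{sgn}(y_{t_l})\mu(y_{t_l})$. If every $\Phi_l$ is replaced by $\Phi'_l$, the expected integral in (15) becomes $g^{k-1}\mathbb E_0\prod_{t\in S}z_t$. To bound the effect of this replacement, write
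$$\prod_l\Phi_l-\prod_l\Phi_l'=\sum_l\Big(\prod_{l'<l}\Phi'_{l'}\Big)(\Phi_l-\Phi_l')\Big(\prod_{l'>l}\Phi_{l'}\Big).$$
In the $l$th term, take absolute values, bound $|f_{t_k}|$ by $U$, and integrate the coordinates from last to first. By (14), each later factor contributes at most $gU$, and the middle factor contributes at most $g^2f_{t_{l-1}}^2/(2\beta)$. Each earlier factor is at most $gU\mu(y_{t_{l'}})$ pointwise. So the $l$th term contributes at most
$$\frac{g^kU^{k-1}}{2\beta}\,\mathbb E_0u_{t_{l-1}}^2.$$
Summing over $l$ and dividing by $g^{k-1}$ proves the claim. $\square$

**Lemma 7 (Energy or Bias).** *Let $\alpha\in(0,1)$ and $g=\min\{\kappa\rho^{n-2},\alpha^2/(32Un)\}$. Then at least one of the following holds:*

*(a) Some specification without links has $\sum_{t=1}^n\mathbb Eu_t^2>(1-\alpha)n^2$.*

*(b) Some specification with at most one link has bias greater than $g\alpha/10$.*

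*Proof*: Suppose both fail. Apply Lemma 6 with $k=2$, $\beta=\alpha/8$ and $\vartheta=g\alpha/10$. Since $\sum_t\mathbb E_0u_t^2\le(1-\alpha)n^2$,
$$n^2(1-\beta-\vartheta)^2\le\mathbb E_0\Big(\sum_tz_t\Big)^2\le(1-\alpha)n^2+\frac{2\vartheta n^2}g+\frac{gUn^3}\beta.$$
The last term is at most $\alpha n^2/4$. Dividing by $n^2$ and using $g\le1$ gives
$$\frac\alpha2\le2\vartheta+\frac{2\vartheta}g\le\frac{4\vartheta}g=\frac{2\alpha}5,$$
which is a contradiction. $\square$

**Lemma 8 (Peak).** *If $1\le U<n$, there are $g,\vartheta>0$, depending only on $n,U,\kappa,\rho$, such that some specification has bias greater than $\vartheta$.*

*Proof*: Suppose $g\le1$ and all biases are at most $\vartheta$. Each factor $1-z_t/U$ is nonnegative. Expanding the product and applying Lemma 6 gives
$$0\le\mathbb E_0\prod_{t=1}^n\Big(1-\frac{z_t}U\Big)\le1-\frac{n(1-\beta-\vartheta)}U+2^n\Big[\Big(\frac2g\Big)^n\vartheta+\frac{ngU}{2\beta}\Big].$$
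Choose $\beta$ with $n(1-\beta)>U$. Then choose $g\le\min\{1,\kappa\rho^{n-2}\}$ small enough, and finally $\vartheta$ small enough, that the right side is negative. This is a contradiction. $\square$

**From Bias to Regret**: Suppose a specification has $|\mathbb Eu_t-s_t|>\vartheta$ at some time $t$. An *attack* uses this specification, sets $b_t=\operatorname{sgn}(\mathbb Eu_t-s_t)$, and leaves all other cost coefficients in the episode at zero. The cost $c_t$ is revealed only after $u_t$ is chosen, so it does not alter $u_t$. The attack therefore contributes more than $\vartheta$ to the expected regret.

We build the environment one episode at a time. Every choice depends only on expectations under the part already built. The resulting environment is deterministic and can be fixed in advance. All unspecified disturbances, costs and matrices $A_t,B_t$ are zero.

*Part (i).* If Lemma 7(a) holds for the next episode, use that specification with zero costs. Otherwise attack using Lemma 7(b). Stop after $\lfloor\Gamma/4\rfloor$ attacks, so that $\Gamma_T\le\Gamma$.

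If this limit is reached, the number of attacks is at least $\Gamma/4-1\ge\alpha\Gamma/n-1$.

If it is not reached, all of the at least $T/n-1$ episodes are used. The power constraint allows at most $WT/((1-\alpha)n^2)$ episodes of type (a). Since $(1-\alpha)n=(n+W)/2$, the number of attacks is at least
$$\frac Tn\cdot\frac{n-W}{n+W}-1\ge\frac{\alpha\Gamma}n-1.$$
Each attack contributes at least $g\alpha/10$, and the other episodes contribute zero.

*Part (ii).* Use Lemma 8 to attack the first $\min\{\lfloor\Gamma/(4n)\rfloor,\lfloor(T-1)/n\rfloor\}$ episodes. Each has fewer than $n$ links, so $\Gamma_T\le\Gamma$. There are at least $\Gamma/(4n)-1$ attacks.

*Part (iii).* This is the standard argument for dynamic regret; see [12]. Let $C_t=0$, $s_t=e_t=1$ and $a_t=0$, and let the $b_t$ be independent random signs. Every controller has expected cost zero.

Divide time into $k=\min\{T,\lfloor P/2\rfloor+1\}$ nearly equal blocks. On each block, let the comparator apply the better of the inputs $\pm1$. Its path length is at most $P$. By Khintchine's inequality, its expected cost is at most $-\sqrt{kT}/2$. Hence some fixed sequence of signs gives the claimed regret. $\blacksquare$

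## Appendix D: Proofs of the Corollaries

For our algorithms, $|R_T|\le Q(U_0+1)T$ always holds under linear costs. Taking $\delta=1/T$ therefore turns Theorems 1 and 2 into bounds in expectation.

**Proof of Corollary 1.** Put $w_t=0$ and $A_t=A_1$ for $t\le0$. Then $w_{t-k}=s_{t-k+1}-A_{t-k}s_{t-k}$. So the DAC policy is a DRC policy of memory $H+1$, with coefficients
$$M_t^{[i+1]}-M_t^{[i]}A_{t-i},\qquad 0\le i\le H,$$
where $M_t^{[0]}=M_t^{[H+1]}=0$. The norms of these coefficients sum to $\mathcal O(H)$, and their path length is $\widetilde{\mathcal O}(P_T+\Gamma_T)$. Rescale the input and the costs to meet the normalizations of Section II. This changes $\kappa$ and the regret by factors $\mathcal O(H)$. Theorem 2 and $\Gamma_T\le\sqrt{T\Gamma_T}$ give the claim. $\square$

**Proof of Corollary 2.** Let $N_0=\lceil\log T/\log(1/\rho)\rceil$.

For the upper bound, use Theorem 2 with $N=\min\{\lfloor W\rfloor-1,N_0\}$ and $\varepsilon=1/N$. The peak and power are at most $N+1\le W$. Also $\rho^N\Gamma\le\rho^{W-2}\Gamma+1$ and $N=\mathcal O(\log T)$.

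For the lower bound, Theorem 3(iii) gives the first term. If $W>N_0$, then $\rho^W\Gamma\le1$ and we are done. Otherwise apply Theorem 3(i) with $n=\lfloor W\rfloor+2$. Then $\alpha\ge1/(2n)$, and $U\le W\rho^{-W}$ gives $g=\Omega(\rho^W/W^4)$. The regret is at least $\Omega(\rho^W\Gamma/W^7)-1$, with $W=\mathcal O(\log T)$. Take the larger of the two lower bounds. $\square$

**Proof of Corollary 3.** For $W>d+1$, apply Theorem 1 with $N=d+1$ and $\varepsilon=\min\{1,W/N-1\}$, noting that $\psi_N=0$. For $W<d+1$, apply Theorem 3(i) and (ii) with $n=d+1$ and $\Gamma=T$. $\square$

**Proof of Corollary 4.** For the upper bound, run Algorithm 1 on the linearizations of the costs at the origin, with
$$N=\Big\lceil\frac{\log(1/\lambda)+2\log\log(1/\lambda)}{\log(1/\rho)}\Big\rceil,\qquad\varepsilon=\frac1N.$$
For small $\lambda$, the peak is at most $N+1\le\lambda^{-a}$, and $N^2\psi_N=\mathcal O(\lambda)$.

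By convexity, the comparator pays at least its linearized cost. By smoothness, the controller pays at most its linearized cost plus $\frac\lambda2(\|u_t\|^2+\|y_t\|^2)$. Lemma 2 and Minkowski's inequality give $\mathbb E\|u_t\|^2\le N+1$ and $\mathbb E\|y_t\|^2\le Q^2(N+1)$. Hence, by Theorem 1,
$$\limsup_T\mathcal R_T/T\le\tfrac\lambda2(1+Q^2)(N+1)+\mathcal O(\lambda).$$
The term $Q^2$ is absent when the only nonlinear part of the cost is $\frac\lambda2\|u\|^2$.

For the lower bound, add $\frac\lambda2\|u\|^2$ to every cost in Appendix C. Lemma 7 still applies, because it uses only that the costs within an episode do not depend on its specification. Fix $\alpha\in(0,1)$, and take
$$U=\lambda^{-a},\qquad n=\Big\lfloor\frac{(1-\alpha)\log(1/\lambda)}{\log(1/\rho)}\Big\rfloor.$$
Then $g/(\lambda n^2)\to\infty$ as $\lambda\to0$.

Build the episodes as in part (i), with no limit on the number of attacks. The comparator's quadratic cost is at most $\lambda n/2$ per episode. So an episode of type (a) contributes expected regret at least $\frac\lambda2((1-\alpha)n^2-n)$. An attack contributes at least $g\alpha/10-\lambda n/2$, which is larger for small $\lambda$. Therefore
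$$\liminf_T\mathcal R_T/T\ge\tfrac\lambda2\big((1-\alpha)n-1\big).$$
Divide by $\lambda\log(1/\lambda)$, let $\lambda\to0$, and then let $\alpha\to0$. This proves both claims. $\blacksquare$
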